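# As Powerful as Weisfeiler–Lehman Is Not Enough: Efficient Invariant Classification Beyond Dimension One

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) that matches the $k$-dimensional Weisfeiler–Lehman (WL) test separates the same graphs as the test. Can it also compute efficiently every efficient classifier that respects the test? For $k=1$ it can. For higher dimensions this is Otto's 1997 question of whether fixed-point logic with counting captures WL-invariant polynomial time. We prove that, for every $k\ge2$, the answer is yes **if and only if** all disjoint NP pairs are separable in polynomial time. In particular, it is no if $\mathrm{P}\ne\mathrm{NP}\cap\mathrm{coNP}$ or if injective one-way functions exist, even when the network may have any fixed dimension. We also prove that *any* effective architecture capturing these classifiers would yield a complete disjoint NP pair, and that efficient canonical forms for $k$-WL equivalence would collapse the polynomial hierarchy. All three results rest on directed labeled graphs that must contain a witness to an NP statement, yet hide it from WL.

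## 1 Introduction

The WL test has become the standard measure of the power of GNNs. Xu et al. (2019) and Morris et al. (2019) matched the one-dimensional test with message passing. Jaume et al. (2019) gave such a result for their model edGNN on directed labeled graphs, and Maron et al. (2019) matched the higher-dimensional tests. Separation leads to approximation: sufficiently large networks approximate every continuous function that respects the corresponding test (Chen et al., 2019; Azizian & Lelarge, 2021). These theorems give no polynomial bound on the size of the network, even if the function is easy to compute.

In dimension one, this gap is closed. Otto (1997b) showed how to construct, from the output of the test, a graph that produces that output. A network can therefore rebuild an equivalent graph and run any invariant classifier on it. See Rosenbluth & Grohe (2025) for a related completeness theorem for recurrent GNNs. Otto (1997a) raised the corresponding problems for higher dimensions, in the language of counting logic:

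1. Is every polynomial-time WL-invariant property definable in fixed-point logic with counting (FPC)?
2. Does any logic capture the polynomial-time $k$-WL-invariant properties?
3. Does $k$-WL equivalence have polynomial-time canonical forms?

The closest earlier result is due to Grohe (1997). For logics with three or more variables and *no counting*, he showed that efficient canonical forms imply $\mathrm{NP}\subseteq\mathrm{P/poly}$. To our knowledge, the three questions with counting have remained open. Recent bounds on the iteration number (Döring & Neuen, 2026) and running time (OpenAI, 2026) concern the cost of running WL. They do not address what can be computed from its output.

In this paper, we answer all three questions negatively for every $k\ge2$, under established complexity conjectures. Some assumption is unavoidable, because all three answers are positive if $\mathrm P=\mathrm{NP}$. For the first and third questions, we identify a necessary and sufficient one.

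## 2 Theoretical framework

### 2.1 Notation and setup

A *graph* is a finite directed graph with node and edge labels from fixed finite sets, which are provided by Theorem 2.1. We write $n$ for its number of nodes. The *atomic type* $\operatorname{atp}(\bar v)$ of a tuple of nodes records the equalities, edges and labels among its entries.

A *disjoint NP pair* is a pair $(A,B)$ of disjoint languages in NP. It is *separable* if some polynomial-time algorithm accepts all of $A$ and rejects all of $B$. Inseparable pairs exist if $\mathrm P\ne\mathrm{NP}\cap\mathrm{coNP}$, and also if $\mathrm P\ne\mathrm{UP}$ (Grollmann & Selman, 1988).

A pair $(A^*,B^*)$ is *complete* if every disjoint NP pair $(A,B)$ admits a polynomial-time map sending $A$ into $A^*$ and $B$ into $B^*$. The question of whether complete pairs exist goes back to Razborov (1994). It is conjectured that they do not (Pudlák, 2017).

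A *system* $S$ is a list of equations of the form
$$s_is_j+s_l=1\quad\text{over }\mathbb F_2. \tag{1}$$
Each equation describes a NAND gate. The two equations $yy+z=1$ and $yz+y=1$ force $y=1$ and $z=0$. Hence any Boolean circuit can be turned into a system whose solutions correspond bijectively to its satisfying assignments. The translation and both directions of the bijection take polynomial time.

#### 2.1.1 The Weisfeiler–Lehman algorithm

The $k$-dimensional algorithm colors $k$-tuples of nodes. For a function $f$ on such tuples, put
$$M_f(\bar v)=\Big\{\!\!\Big\{\big(\operatorname{atp}(\bar v,u),f(\bar v[u/1]),\dots,f(\bar v[u/k])\big):u\in V_G\Big\}\!\!\Big\}, \tag{2}$$
where $\bar v[u/i]$ is $\bar v$ with its $i$th entry replaced by $u$.

The *signature* of $\bar v$ is $\operatorname{atp}(\bar v)$ in round $0$ and $(c^{(t-1)}(\bar v),M_{c^{(t-1)}}(\bar v))$ in round $t\ge1$. Its color $c^{(t)}(\bar v)$ is the rank of its signature among the distinct signatures of that round. The partition into colors is stable after at most $n^k-1$ rounds.

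The *invariant* $I_k(G)$ lists the sorted signatures and their multiplicities for rounds $0,\dots,n^k$. We write $G\equiv_kH$ if $I_k(G)=I_k(H)$. This holds exactly when $G$ and $H$ satisfy the same sentences of $(k+1)$-variable first-order logic with counting (Cai et al., 1992).

**Definition 2.1.** A graph property is *$k$-invariant* if it is a union of $\equiv_k$-classes.

A $2$-invariant property is $k$-invariant for every $k\ge2$.

### 2.2 Graph neural networks

We use a generous model, so that our negative results do not depend on a choice of activation or aggregation.

**Definition 2.2.** A *$k$-dimensional network* consists of a polynomial $p$ and polynomial-time functions UPD and READ. Starting with $f^{(0)}=\operatorname{atp}$, it applies $p(n)$ layers
$$f^{(t)}(\bar v)=\mathrm{UPD}\big(1^n,t,f^{(t-1)}(\bar v),M_{f^{(t-1)}}(\bar v)\big), \tag{3}$$
with features of at most $p(n)$ bits. It then applies READ to the multiset of final features. Multisets are passed as sorted lists.

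With polynomial precision, edGNN is a one-dimensional network. The higher-order models cited above are networks of some fixed dimension.

**Lemma 2.1.** *A property is computed by a $k$-dimensional network if and only if it is decidable in polynomial time from $I_k(G)$.*

*Proof.* By induction, features are constant on stable color classes. The invariant gives the size, atomic type and multiset (2) of each stable class. This suffices to evaluate Eq. (3) and the readout class by class.

Conversely, a network can perform one WL round as follows. It forms the signatures. It then takes unions of sets of signatures for $k$ layers, after which each tuple knows all signatures and hence its own rank. Each tuple keeps these tables and its past colors, which takes polynomially many bits. The readout assembles $I_k(G)$ and runs the decision procedure. ∎

Otto (1997a) proved that a property is FPC-definable if and only if it is decidable in polynomial time from $I_k$ for some $k$. (His invariants differ from ours by polynomial-time recoding and a shift of $k$.) Networks of arbitrary fixed dimension therefore compute exactly the FPC-definable properties.

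#### 2.2.1 Graphs with hidden witnesses

The graphs of Cai et al. (1992) hide a parity bit from WL. Both values of the bit occur in one equivalence class, so an invariant classifier cannot use it. We need bits that stay hidden in high dimensions, although dimension two already forces them to satisfy prescribed nonlinear equations.

**Theorem 2.1.** *There are finite label sets, a constant $c\ge3$, a class $\mathcal V$ of graphs, and a map $G\mapsto S(G)$ from $\mathcal V$ to systems, with the following properties.*

* **(a) Encoding.** *Given a system $S$, a solution $s$, and $N\ge3$ in unary, one can construct in polynomial time a graph $G(S,s,N)\in\mathcal V$ whose system is $S$.*
* **(b) Extraction.** *Membership in $\mathcal V$ is decidable in polynomial time. Given $G\in\mathcal V$, one can compute $S(G)$ and a solution of it in polynomial time.*
* **(c) Closure.** *If $G\in\mathcal V$ and $H$ satisfies the same three-variable first-order sentences as $G$, then $H\in\mathcal V$ and $S(H)=S(G)$. In particular, this holds if $H\equiv_2G$.*
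* **(d) Simulation.** *If $N\ge ck$, then $I_k(G(S,s,N))$ does not depend on $s$. It can be computed from $S$, $N$ and $k$ alone, in time $(|S|N)^{O(k)}$.*

The theorem is unconditional, and its proof is in the Appendix. To illustrate it, let $S$ have a unique solution $s$. The $\equiv_2$-class of the graph determines $s$, and $s$ can be read efficiently from any member of the class. Yet for fixed $k\le N/c$, finding $s$ from the output of $k$-WL is as hard as solving $S$ from scratch.

#### 2.2.2 Graph classification

We first turn NP pairs into classification tasks.

**Lemma 2.2.** *For every disjoint NP pair $(A,B)$ there are a polynomial-time map $\omega\mapsto S_\omega$ and a polynomial-time $2$-invariant property $Q$ such that:*

1. *$S_\omega$ is solvable if and only if $\omega\in A\cup B$;*
2. *for every solution $s$ and every $N\ge3$, we have $G(S_\omega,s,N)\in Q$ if and only if $\omega\in A$.*

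*Proof.* Take a circuit that accepts $(1,y)$ when $y$ witnesses $\omega\in A$, accepts $(0,y)$ when $y$ witnesses $\omega\in B$, and rejects otherwise. Let $S_\omega$ be its system. Repeating equations does not change the solutions. By appending repetitions in a suitable order, we make $\omega$ readable from $S_\omega$. Define
$$Q=\{G\in\mathcal V:S(G)=S_\omega\text{ for some }\omega\in A\}.$$
This property is $2$-invariant by (c), and statements 1 and 2 hold by construction.

To decide $Q$, check that $G\in\mathcal V$ and that $S(G)$ has the form $S_\omega$. Then extract a solution by (b). As $A$ and $B$ are disjoint, its first input bit is $1$ exactly when $\omega\in A$. ∎

**Theorem 2.2.** *For every $k\ge2$, the following are equivalent.*

1. *Every polynomial-time $k$-invariant property is computed by a $k$-dimensional network.*
2. *Every polynomial-time $2$-invariant property is computed by a network of some dimension, or equivalently is FPC-definable.*
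3. *Every disjoint NP pair is separable.*

*Proof.* The implication $1\Rightarrow2$ is immediate.

For $2\Rightarrow3$, take a pair $(A,B)$ and the property $Q$ of Lemma 2.2. By Lemma 2.1, there is a $d$ such that $Q$ is decidable in polynomial time from $I_d$. On input $\omega$, run the algorithm of (d) on $S_\omega$ with dimension $d$ and $N=cd$, and apply the decision procedure to the result. Impose a polynomial clock to handle inputs outside $A\cup B$. This algorithm accepts $A$ and rejects $B$.

For $3\Rightarrow1$, let $Q$ be a polynomial-time $k$-invariant property. The sets $\{I_k(G):G\in Q\}$ and $\{I_k(G):G\notin Q\}$ are disjoint. Both lie in NP, with $G$ as witness, because $I_k(G)$ has length at least $n$. An algorithm separating them decides $Q$ from $I_k$, and Lemma 2.1 applies. ∎

Under a cryptographic assumption, the failure also occurs on average.

**Corollary 2.1.** *Suppose there is an injective one-way function secure against polynomial-size circuits. Then there are a polynomial-time $2$-invariant property $Q$ and efficiently samplable graph distributions $\mathcal D_\lambda$ with the following property. Every network of fixed dimension, even with polynomial advice depending on $n$, predicts $Q$ on $\mathcal D_\lambda$ with probability at most $\frac12+\operatorname{negl}(\lambda)$.*

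*Proof.* Let $g$ be the function. Consider the strings $\omega=(g(y),z,\langle y,z\rangle+\beta)$ with $|y|=|z|$. Those with $\beta=1$ and those with $\beta=0$ form a disjoint NP pair. Let $Q$ come from Lemma 2.2.

To sample $\mathcal D_\lambda$, choose $\beta$ and $y,z\in\mathbb F_2^\lambda$ uniformly. Compute the corresponding solution $s$ of $S_\omega$, and output $G(S_\omega,s,\lambda)$. Its correct label is $\beta$.

Once $\lambda\ge ck$, property (d) and the proof of Lemma 2.1 turn a $k$-dimensional network into a polynomial-size circuit that predicts $\beta$ from $\omega$ with the same probability. Its advantage is negligible, since $\langle y,z\rangle$ is a hard-core bit of $(g(y),z)$ (Goldreich & Levin, 1989). ∎

### 2.3 Arbitrary architectures

One might hope to avoid Theorem 2.2 by abandoning aggregation altogether.

**Definition 2.3.** An *architecture* is a computable list $(M_1,k_1),(M_2,k_2),\dots$ in which each $M_i$ is a polynomial-time Turing machine deciding a $k_i$-invariant property. It is *$k$-complete* if every polynomial-time $k$-invariant property is decided by some $M_i$.

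A logic that captures $k$-invariant polynomial time, in the effective sense of Gurevich (1988), gives a $k$-complete architecture with all $k_i=k$.

**Theorem 2.3.** *If a $k$-complete architecture exists for some $k\ge2$, then there is a complete disjoint NP pair.*

*Proof.* Let $A^*$ consist of the tuples $(i,S,1^N,1^t)$ such that:

- the listing algorithm produces $(M_i,k_i)$ within $t$ steps;
- $N\ge ck_i$;
- for some solution $s$ of $S$, the machine $M_i$ accepts $G(S,s,N)$ within $t$ steps.

Define $B^*$ in the same way, with "rejects" in place of "accepts". Both languages lie in NP. By (d), all solutions give $\equiv_{k_i}$-equivalent graphs, on which $M_i$ gives the same answer. Hence $A^*$ and $B^*$ are disjoint.

Now let $(A,B)$ be any disjoint NP pair. Some $M_i$ decides its property $Q$ from Lemma 2.2. For a sufficiently large polynomial $t$, the map
$$\omega\mapsto\big(i,S_\omega,1^{ck_i},1^{t(|\omega|)}\big)$$
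sends $A$ into $A^*$ and $B$ into $B^*$. ∎

By (c), the property $Q$ is invariant even under three-variable equivalence without counting. The same conclusion therefore follows from a logic for the polynomial-time properties invariant under $k$-variable first-order equivalence, for any $k\ge3$.

Finally, a *canonical form* for $\equiv_k$ maps each graph to an equivalent graph, with identical outputs on equivalent inputs. For general equivalence relations, the gap between invariants and canonical forms was studied by Blass & Gurevich (1984) and Fortnow & Grochow (2011).

**Theorem 2.4.** *For every $k\ge2$, the following are equivalent.*

1. *The relation $\equiv_k$ has a polynomial-time canonical form.*
2. *Some polynomial-time algorithm, given a circuit and a satisfying assignment, returns a satisfying assignment that depends only on the circuit.*

*Either statement implies that $\mathrm{NP}=\mathrm{UP}$ and that the polynomial hierarchy collapses to its second level.*

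*Proof.* Assume 1. Convert the circuit and assignment into $(S,s)$, and compute the canonical form $H$ of $G(S,s,ck)$. By (d), $H$ depends only on $S$. By (c) and (b), we can extract a solution of $S$ from $H$.

Assume 2. Given $G$, construct from $I_k(G)$ a circuit that accepts exactly the encodings of $n$-node graphs with this invariant. The encoding of $G$ satisfies it. The assignment returned by the algorithm is a canonical form.

Under 2, each satisfiable circuit has exactly one satisfying assignment fixed by the algorithm, so $\mathrm{NP}=\mathrm{UP}$. Guessing this assignment gives a single-valued nondeterministic polynomial-time function that finds satisfying assignments. By Hemaspaandra et al. (1996), such a function collapses the hierarchy to its second level. ∎

## 3 Results and discussion

The table shows a sharp change between dimensions one and two.

| Question | $k=1$ (Otto, 1997b) | Every $k\ge2$ |
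|---|---|---|
| Do networks compute all efficient $k$-invariant properties? | Yes | If and only if all disjoint NP pairs are separable |
| Does any architecture do so? | Yes | Only if a complete disjoint NP pair exists |
| Are there efficient canonical forms? | Yes | Only if the polynomial hierarchy collapses |

Jaume et al. (2019) caution that an expressive model may generalize badly or be hard to train. Corollary 2.1 identifies an earlier obstacle. A task can be efficiently solvable and within the separating power of a model, while every polynomial-size instance of the model performs at chance.

Our graphs are artificial, and we make no claim about benchmark data. We also do not know whether the converse of Theorem 2.3 holds.

## References

- W. Azizian and M. Lelarge. Expressive power of invariant and equivariant graph neural networks. *ICLR*, 2021.
- A. Blass and Y. Gurevich. Equivalence relations, invariants, and normal forms. *SIAM J. Comput.* 13, 1984.
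- J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
- Z. Chen, S. Villar, L. Chen and J. Bruna. On the equivalence between graph isomorphism testing and function approximation with GNNs. *NeurIPS*, 2019.
- A. Dawar and D. Richerby. The power of counting logics on restricted classes of finite structures. *CSL*, 2007.
- S. Döring and D. Neuen. The classical Weisfeiler-Leman algorithm stabilizes in $O(n)$ rounds. arXiv:2609.17364, 2026.
- L. Fortnow and J. Grochow. Complexity classes of equivalence problems revisited. *Inf. Comput.* 209, 2011.
- O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
- S. Goldwasser, S. Micali and C. Rackoff. The knowledge complexity of interactive proof systems. *SIAM J. Comput.* 18, 1989.
- M. Grohe. Canonization for $L^k$-equivalence is hard. *CSL*, 1997.
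- J. Grollmann and A. Selman. Complexity measures for public-key cryptosystems. *SIAM J. Comput.* 17, 1988.
- Y. Gurevich. Logic and the challenge of computer science. In *Current Trends in Theoretical Computer Science*, 1988.
- L. Hemaspaandra, A. Naik, M. Ogihara and A. Selman. Computing solutions uniquely collapses the polynomial hierarchy. *SIAM J. Comput.* 25, 1996.
- G. Jaume, A. Nguyen, M. Rodríguez Martínez, J.-P. Thiran and M. Gabrani. edGNN: a simple and powerful GNN for directed labeled graphs. arXiv preprint, 2019.
- H. Maron, H. Ben-Hamu, H. Serviansky and Y. Lipman. Provably powerful graph networks. *NeurIPS*, 2019.
- C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.
- OpenAI. Unconditional time lower bounds for Weisfeiler–Leman equivalence. Preprint, github.com/openai/math, 2026.
- M. Otto. *Bounded Variable Logics and Counting*. Springer, 1997a.
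- M. Otto. Canonization for two variables and puzzles on the square. *Ann. Pure Appl. Logic* 85, 1997b.
- P. Pudlák. Incompleteness in the finite domain. *Bull. Symb. Logic* 23, 2017.
- A. Razborov. On provably disjoint NP-pairs. ECCC TR94-006, 1994.
- E. Rosenbluth and M. Grohe. Repetition makes perfect: recurrent graph neural networks match message-passing limit. arXiv preprint, 2025.
- K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## 4 Appendix

### 4.1 Proof of Theorem 2.1

We store each variable as a global parity on a grid, following Cai et al. (1992). We hide it by moving the parity defect away from the elements under inspection, as in the cops-and-robber argument of Dawar & Richerby (2007). The new ingredient is a local identity on the *product* of two grids, which forces a quadratic relation between the hidden parities. It is modeled on the cup product of cochains. The separation of roles between extractor and simulator comes from zero-knowledge proofs (Goldwasser et al., 1989).

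We work with relational structures first and then convert them into graphs. Arithmetic on coordinates and truth values is over $\mathbb F_2$.

#### 4.1.1 Valid structures and extraction

Let $S$ be a system and $X$ a simple $4$-regular graph. Their *skeleton* is a linearly ordered structure whose elements are the variables and equations of $S$ and the vertices and edges of $X$. Unary predicates mark the four sorts. Binary relations give incidence in $X$ and the three variables of each equation.

Let $o$ be the first vertex of $X$. Write $o_x=1$ if $x=o$, and $o_x=0$ otherwise. Families indexed by the four edges $e\ni x$ are always listed in increasing order.

Our structures may have further elements. They also have a ternary relation Bit, an $8$-ary relation Cell, and $4$-ary relations $R,Z,Z'$. We read the last three as $\mathbb F_2$-valued functions. Let $\gamma$ be the equation $s_is_j+s_l=1$, and let $e,f$ be edges of $X$. We use the following terms.

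- A *bit over $(i,e)$* is an element $h$ with $\operatorname{Bit}(h,i,e)$.
- A *left pair over $(\gamma,e)$* is a pair $u=(u^1,u^2)$ of bits over $(i,e)$ and $(l,e)$.
- A *right pair over $(\gamma,f)$* is a pair $v=(v^1,v^2)$ of bits over $(j,f)$ and $(l,f)$.
- A *cell over $(\gamma,e,f,u,v)$* is an element $w$ with $\operatorname{Cell}(w,\gamma,e,f,u^1,u^2,v^1,v^2)$.

Call a structure *valid* if its marked elements, with the skeleton relations, form the skeleton of some $(S,X)$, and the following three conditions hold.

**(V1)** There is a bit over every $(i,e)$.

**(V2)** There is a cell over $(\gamma,e,f,u,v)$ for every left pair $u$ over $(\gamma,e)$ and every right pair $v$ over $(\gamma,f)$.

**(V3)** Take any equation $\gamma$ and vertices $x,y$ of $X$. Take any left pairs $u_e$ over $(\gamma,e)$ for $e\ni x$, right pairs $v_f$ over $(\gamma,f)$ for $f\ni y$, and cells $w_{ef}$ over $(\gamma,e,f,u_e,v_f)$. Then
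$$\sum_{f\ni y}Z\big((w_{ef})_{e\ni x}\big)+\sum_{e\ni x}Z'\big((w_{ef})_{f\ni y}\big)=o_xo_y+\sum_{m=1}^2R\big((u^m_e)_{e\ni x}\big)\,R\big((v^m_f)_{f\ni y}\big). \tag{4}$$

Conditions (V1)–(V3) form one fixed first-order sentence. Fix $r\ge8$ at least as large as its number of variables.

**Lemma 4.1.** *Validity is decidable in polynomial time. From a valid structure, one can compute its system and a solution in polynomial time. A structure satisfying the same $r$-variable sentences as a valid one is valid and has the same system.*

*Proof.* We can inspect the skeleton and evaluate a fixed sentence in polynomial time. In a finite linear order, every position is definable with three variables. Thus the $r$-variable theory determines the skeleton, as well as the truth of (V1)–(V3).

To extract a solution, choose any bit $h_{i,e}$ over each $(i,e)$, and put
$$s_i=\sum_{x\in V(X)}R\big((h_{i,e})_{e\ni x}\big).$$
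Fix an equation $\gamma$. The chosen bits determine all its left and right pairs. Choose one cell $w_{ef}$ over them for each pair of edges, and sum Eq. (4) over all $x$ and $y$.

The $Z$-term indexed by $(x,f)$ occurs once for each endpoint $y$ of $f$, so it cancels. The $Z'$-terms cancel in the same way. What remains is $0=1+s_is_j+s_ls_l$, which is Eq. (1). ∎

#### 4.1.2 Encoding a solution

Let $s$ solve $S$, and let $X$ be the $N\times N$ toroidal grid with a fixed ordering. For the equation $\gamma$ on variables $i,j,l$, put
$$a=(s_i,s_l),\qquad b=(s_j,s_l),\qquad\text{so that}\quad\langle a,b\rangle=1. \tag{5}$$

The structure $\mathfrak A(S,s,N)$ consists of the skeleton and the following elements:

- bits $(i,e,t)$ with $t\in\mathbb F_2$;
- cells $(\gamma,e,f,u,v,w)$ with $u,v\in\mathbb F_2^2$ and $w\in\mathbb F_2$.

The bit $(i,e,t)$ lies over $(i,e)$. The cell $(\gamma,e,f,u,v,w)$ lies over $\gamma,e,f$ and the left and right pairs whose $t$-coordinates are $u$ and $v$. The remaining relations have the following values, and are $0$ on all other tuples.

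- On bits $(i,e,t_e)_{e\ni x}$,
$$R=\sum_{e\ni x}t_e+o_xs_i. \tag{6}$$
- On cells $(\gamma,e,f,u_e,v,w_e)_{e\ni x}$ with common $\gamma,f,v$,
$$Z=\sum_{e\ni x}w_e+o_x\langle a,v\rangle. \tag{7}$$
- On cells $(\gamma,e,f,u,v_f,w_f)_{f\ni y}$ with common $\gamma,e,u$,
$$Z'=\sum_{f\ni y}w_f+\Big\langle u,\sum_{f\ni y}v_f+o_yb\Big\rangle. \tag{8}$$

**Lemma 4.2.** *The structure $\mathfrak A(S,s,N)$ is valid.*

*Proof.* Conditions (V1) and (V2) hold by construction. For (V3), put $U=\sum_{e\ni x}u_e$ and $V=\sum_{f\ni y}v_f$. Each coordinate $w_{ef}$ occurs twice on the left of Eq. (4). That side therefore equals
$$o_x\langle a,V\rangle+\langle U,V+o_yb\rangle=o_xo_y\langle a,b\rangle+\langle U+o_xa,\,V+o_yb\rangle.$$
By Eqs. (5) and (6), this is the right side. ∎

#### 4.1.3 From structures to directed labeled graphs

We use the standard passage to tuples to reduce the number of variables to three (compare Otto, 1997a). For a nonempty structure $\mathfrak B$, let $\Gamma(\mathfrak B)$ be the graph whose nodes are the $r$-tuples of its elements. Each node is labeled with its atomic type in $\mathfrak B$. Each ordered pair $g,h$ of distinct nodes is an edge, labeled with $\{(i,j):g_i=h_j\}$. The label sets are finite and fixed.

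**Lemma 4.3.** *One can decide in polynomial time whether a graph is isomorphic to some $\Gamma(\mathfrak B)$, and if so compute $\mathfrak B$ up to isomorphism. If $H$ satisfies the same three-variable sentences as $\Gamma(\mathfrak B)$, then $H\cong\Gamma(\mathfrak B')$ for some $\mathfrak B'$ satisfying the same $r$-variable sentences as $\mathfrak B$.*

*Proof.* Let $E_{ij}(g,h)$ be the quantifier-free formula saying that the labels declare $g_i=h_j$. It reads the node label if $g=h$, and the edge label otherwise. Consider these conditions:

1. The graph is nonempty, and its edges are exactly the ordered pairs of distinct nodes.
2. The relation $(g,i)\sim(h,j)$ defined by $E_{ij}(g,h)$ is an equivalence relation.
3. If $E_{ii}(g,h)$ holds for all $i$, then $g=h$.
4. For all $g,h,i,j$, there is a node $g'$ with $E_{ij}(g',h)$ and with $E_{mm}(g',g)$ for all $m\ne i$.
5. If two lists of entries of two nodes are entrywise $\sim$-equivalent, then the node labels agree on each relation applied to these lists.

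Each condition is expressible with three variables, since entry indices range over a fixed finite set. Each holds in every $\Gamma(\mathfrak B)$.

Conversely, suppose that they hold, and take the $\sim$-classes as a universe. Conditions 3 and 4 identify the nodes bijectively with the $r$-tuples of classes. Condition 5 makes the relations well defined. This reconstructs the structure in polynomial time.

Finally, translate each formula $\varphi(x_1,\dots,x_r)$ into a formula $\varphi^*(g)$ about nodes. Atomic formulas are read from the node label, Boolean connectives are kept, and $\exists x_i\,\psi$ becomes
$$\exists h\,\Big(\bigwedge_{j\ne i}E_{jj}(g,h)\wedge\psi^*(h)\Big).$$
Two variables suffice if they are reused, and $\varphi^*(g)$ holds exactly when the tuple $g$ satisfies $\varphi$. ∎

Let $\mathcal V$ consist of the graphs isomorphic to $\Gamma(\mathfrak B)$ for a valid $\mathfrak B$, and let $S(G)$ be the system of $\mathfrak B$. Put
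$$G(S,s,N)=\Gamma\big(\mathfrak A(S,s,N)\big).$$
Lemmas 4.1–4.3 prove (a), (b) and (c).

#### 4.1.4 Describing tuples without the solution

It remains to prove (d). Set $c=8r+1$, so that $N\ge ck$ implies $N>4r(k+1)$.

Let $D$ be a set of at most $2r(k+1)$ grid edges. A grid vertex is *free for $D$* if neither its row nor its column contains an endpoint of an edge of $D$. There are fewer than $N$ such endpoints, so a free vertex exists.

For $\xi:E(X)\to\mathbb F_2$, put $(\partial\xi)_x=\sum_{e\ni x}\xi_e$. A *gauge on $D$* is the restriction to $D$ of some $\xi$ satisfying
$$\partial\xi=\mathbf 1_o+\mathbf 1_p\quad\text{for some }p\text{ free for }D.$$
Gauges can be recognized by Gaussian elimination. They have three properties.

**(G1)** The restriction of a gauge is a gauge, because a vertex free for $D$ is free for its subsets.

**(G2)** Every gauge on $D$ extends to a gauge on any $D'\supseteq D$ within the size bound. To see this, choose $p'$ free for $D'$. Join $p$ to $p'$ along the row of $p$ and then the column of $p'$. This path avoids $D$, and adding its indicator to $\xi$ gives the extension. The empty function is a gauge, witnessed by $\xi=0$ and $p=o$, so every $D$ has a gauge.

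**(G3)** If all four edges at $x$ lie in $D$, then $x\ne p$, and hence $\sum_{e\ni x}\xi_e=o_x$.

Partition $\mathfrak A(S,s,N)$ into *fibers*, each with a *support* of at most two grid edges:

- Each skeleton element is a fiber with empty support.
- The bits over $(i,e)$ form a fiber with support $\{e\}$.
- The cells with given $\gamma,e,f$ form a fiber with support $\{e,f\}$.

A gauge defined on the support of a fiber gives its elements *names*. Skeleton elements name themselves. Bits and cells receive the names
$$\tilde t=t+\xi_es_i,\qquad(\tilde u,\tilde v,\tilde w)=\big(u+\xi_ea,\ v+\xi_fb,\ w+\xi_e\langle a,v\rangle\big). \tag{9}$$
On a bit or cell fiber, naming is a bijection onto $\mathbb F_2$ or $\mathbb F_2^5$, respectively. It depends on the gauge only through its values on the support of the fiber.

A *description* of length $m\le r(k+1)$ consists of $m$ fibers, a gauge on the union of their supports, and one name for each of the $m$ entries. The set of descriptions does not depend on $s$. For any solution $s$, each description denotes a unique tuple of $\mathfrak A(S,s,N)$. By (G2), every tuple of length $m$ has a description.

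**Lemma 4.4.** *The atomic type of the denoted tuple can be computed from its description without knowing $s$.*

*Proof.* The fibers determine the skeleton relations and Bit. Two elements are equal exactly when their fibers and names agree.

In Eq. (9), the coordinates $u,v$ of a cell are shifted by the same amounts as the corresponding bits. Hence the names determine Cell. They also determine whether four cells have the common $v$ or $u$ required in Eq. (7) or (8).

For tuples of the required shapes, (G3) gives
$$\sum_{e\ni x}\tilde t_e=\sum_{e\ni x}t_e+o_xs_i=R,\qquad\sum_{e\ni x}\tilde w_e=\sum_{e\ni x}w_e+o_x\langle a,v\rangle=Z.$$

For $Z'$, put $V=\sum_{f\ni y}v_f$ and $\tilde V=\sum_{f\ni y}\tilde v_f$. By (G3), $\tilde V=V+o_yb$. Therefore
$$\begin{aligned}\sum_{f\ni y}\tilde w_f+\langle\tilde u,\tilde V\rangle&=\sum_{f\ni y}w_f+\xi_e\langle a,V\rangle+\langle u,V+o_yb\rangle+\xi_e\langle a,V+o_yb\rangle\\&=Z'+\xi_eo_y\langle a,b\rangle.\end{aligned}$$
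Since $s$ is a solution, $\langle a,b\rangle=1$. Thus
$$Z'=\sum_{f\ni y}\tilde w_f+\langle\tilde u,\tilde V\rangle+\xi_eo_y,$$
which depends only on the description. ∎

#### 4.1.5 Simulating the Weisfeiler–Lehman algorithm

A $k$-tuple of nodes of $G(S,s,N)$ is an $rk$-tuple of elements of $\mathfrak A(S,s,N)$. Enumerate all descriptions of length $rk$. There are $(|S|N)^{O(k)}$ of them. By induction on the round, we compute for each description the signature and color of the tuple it denotes, without using $s$.

Lemma 4.4 supplies the signatures of round $0$. In any round, the signatures of the descriptions are exactly those occurring in the graph, because every tuple has a description. Ranking the distinct signatures therefore gives the correct colors.

For the next round, fix a description of $\bar v$. For each list of $r$ fibers, choose by (G2) one extension of its gauge to their supports. Then run through all lists of names in these fibers. Since naming is bijective, this describes $(\bar v,u)$ exactly once for every node $u$ of the graph.

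Lemma 4.4 gives $\operatorname{atp}(\bar v,u)$. By (G1), restricting the gauge gives a description of each $\bar v[u/i]$, whose previous color is known. We have thus computed the multiset (2), and with it the new signature.

To obtain the multiplicities, choose one gauge for each list of $rk$ fibers and run through all names. This counts each $k$-tuple of nodes exactly once.

There are $n^k+1$ rounds, and $n$ is polynomial in $|S|N$. The computation therefore produces $I_k(G(S,s,N))$ in time $(|S|N)^{O(k)}$. It never uses $s$, so the result is the same for all solutions. This proves (d) and completes the proof of Theorem 2.1. ∎
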